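# A Barrier to Dimensionality-Reducing Embeddings for Sum-Product Metrics, with Distortion Bounds for Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the *sum-product* $\ell_1^n\otimes X$ of a metric space $X$: its points are $n$-tuples, and distances are added over the coordinates. When $X$ is a normed space, Verbin and Zhang gave randomized embeddings into $\ell_1^m\otimes X$ with $m\ll n$ and small distortion. They left open whether anything similar holds for metric spaces. We show that it does not. For one fixed space $X$, a two-dimensional cone of nonpositive curvature, and all $m\le n$, no random map from $\ell_1^n\otimes X$ to $\ell_1^m\otimes X$ preserves each distance up to a fixed finite factor with a success probability greater than $m/n$. This is exactly what one gets by keeping $m$ random coordinates. We also show that for certain $N$-vertex expanders, halving the number of coordinates costs distortion $\Omega(\log N/\log^3 n)$, provided that the probability of overestimating a distance is at most a small constant times $1/\log n$. This is optimal up to a factor $\log^{O(1)}n$.

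## 1 Introduction

**Sum-product metrics.** For a metric space $(X,d)$, the *sum-product* $\ell_1^n\otimes X$ is the set $X^n$ with the distance $\sum_i d(x_i,y_i)$. We ask how far the number of coordinates can be reduced by a random map that only has to handle one pair of points at a time.

**Definition 1.** *A random map $\phi:Y\to Y'$ is a* weak embedding *with distortion $D$ and success probability $p$ if, for some fixed $\kappa>0$ and all $x,y\in Y$,*
$$\Pr\big[d_Y(x,y)\le \kappa\, d_{Y'}(\phi(x),\phi(y))\le D\,d_Y(x,y)\big]\ge p .$$

For normed spaces $X$, Verbin and Zhang [17] constructed two weak embeddings of $\ell_1^n\otimes X$ into $\ell_1^m\otimes X$, both with success probability $0.99-o(1)$. The first has constant distortion and $m=(\alpha+\log n)^{O(1)}$, where $\alpha$ is the *Rademacher dimension* of $X$. The second applies to every norm and has distortion $O(1/\epsilon)$ with $m=n^{\epsilon}$, for fixed $\epsilon>0$. Both add up elements of $X$. Their fourth remark after Theorem 1 raises the question of whether a similar result holds when $X$ is only a metric space.

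The closest lower bound we know is due to Li, Woodruff and Yasuda [10]. For $X=\ell_1^n$, and maps that multiply the tuple by a scalar matrix, they show that the distortion is $\Omega(\log n/\log m)$. There are also lower bounds on the number of bits in a sketch of a product metric [2, 3]. These do not by themselves restrict $m$, since one point of $X$ may carry any number of bits.

### 1.1 Our results

Every metric space admits the following embedding: keep a uniformly random set of $m$ coordinates. The coordinate in which $x$ and $y$ are farthest apart survives with probability $m/n$. So this map has distortion $n$ and success probability $m/n$. Our main theorem says that this probability cannot be improved in general, however much distortion is allowed.

**Theorem 1.** *There is a two-dimensional CAT(0) cone $X$ such that, for all $1\le m\le n$, every weak embedding of $\ell_1^n\otimes X$ into $\ell_1^m\otimes X$ with finite distortion has success probability at most $m/n$. The same holds for the larger target $(\ell_1^m\otimes X)\oplus_1L_1$.*

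**Remarks:**

1. Success probability $0.99$ thus requires $m\ge 0.99n$, and neither theorem of [17] extends to metric spaces. The maps in Theorem 1 need not be continuous or efficiently computable.
2. The target is not short of points or scales. The space $X$ is geodesic, contains an isometric copy of $\mathbb R$, and has dilations by every positive factor.
3. The space $X$ satisfies the natural metric form of having constant Rademacher dimension (Section 2.2). So that hypothesis cannot replace addition.
4. Cones over expanders were studied by Gromov [7], Kondo [9], and Mendel and Naor [12], in connection with nonlinear spectral gaps. Our proof is guided by a principle from ergodic theory and operator algebras: a tree-like object cannot hold two commuting expanding directions. See Adams [1], Ozawa and Popa [13], and Popa [14]. We prove finite versions of this principle, one of which applies even when most distances are destroyed.

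How large is the necessary distortion when the source is finite? Let $\mathcal G$ be the family of 6-regular expanders defined in Section 2.1, with their shortest-path metrics.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $G\in\mathcal G$ have $N$ vertices, let $1\le m\le n/2$, and let $K\ge1$ be an integer. Suppose that a random map $\phi:\ell_1^n\otimes G\to\ell_1^m\otimes X$ satisfies, for all $x,y$,*

- *$d(\phi(x),\phi(y))\ge d(x,y)$ with probability at least $2/3$;*
- *$d(\phi(x),\phi(y))\le D\cdot d(x,y)$ with probability at least $1-c/K$.*

*Then $D=\Omega\big(\log N/(K^3m^{1/K})\big)$.*

Every rescaling of $G$ embeds in $X$ with constant distortion. So the theorem also covers the target $\ell_1^m\otimes G$, with arbitrary weights on the coordinates.

For comparison, a *single* coordinate achieves both guarantees with $D=O(K\log N)$. To see this, embed $G$ into $\ell_1$ by Bourgain's theorem [4], concatenate the $n$ images, and take one Cauchy projection [8] to $\mathbb R\subset X$. For $K=\lceil\log_2 n\rceil$, Theorem 2 gives $D=\Omega(\log N/\log^3n)$. At this error probability, $n/2$ coordinates can therefore improve on that distortion by only a factor $\log^{O(1)}n$. For constant $K$ and $m$, the bound $\Theta(\log N)$ is tight. We do not know whether $\Omega(\log N)$ holds for constant $K$ and all $m\le n/2$.

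## 2 The Cone over Expanders

### 2.1 Introduction to the cone

Write $[n]=\{1,\dots,n\}$. A *walk* on a finite set $U$ is a symmetric stochastic matrix $P$. A *$P$-step* is a pair $(u,u')$ with $u$ uniform and $u'\sim P(u,\cdot)$. Let $\lambda(P)$ be the operator norm of $P$ on functions of mean zero. Note that $\lambda(P\otimes Q)\le\max\{\lambda(P),\lambda(Q)\}$.

**Fact 1** ([11]). *For each prime $q\equiv1\pmod{20}$ there is a connected 6-regular graph on $N=q(q^2-1)/2$ vertices with girth $g\ge2\log_5q$, diameter at most $2\log_5(2N)+1\le4g$, and all adjacency eigenvalues other than $6$ in $[-2\sqrt5,2\sqrt5]$.*

These graphs form $\mathcal G$. For $G\in\mathcal G$, with vertex set $V$, let $P_t$ be the transition matrix of $t$ non-backtracking steps. If $t\le g/2$, the two ends of a $P_t$-step are at distance exactly $t$. For $t\geq2$, the standard formula in terms of the adjacency matrix $\mathsf A$ and the Chebyshev polynomials $\mathcal U_t$ of the second kind is
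$$6\cdot5^{t-1}P_t=5^{t/2}\big(\mathcal U_t-\tfrac15\mathcal U_{t-2}\big)\big(\mathsf A/(2\sqrt5)\big).$$
Since $|\mathcal U_t|\le t+1$ on $[-1,1]$, we get
$$\lambda(P_t)\le(t+1)5^{-t/2}.\tag{1}$$

A *metric graph* is a graph whose edges are segments, equipped with the path distance. Points in different components are at infinite distance. Let $\Gamma$ be the disjoint union of the graphs in $\mathcal G$, where each edge of a graph of girth $g$ has length $2\pi/g$. Every cycle of $\Gamma$ has length at least $2\pi$. We write $\rho\Gamma$ for $\Gamma$ with all lengths multiplied by $\rho$.

**The space $X$.** A point $a\in X$ has a radius $|a|\ge0$ and a direction $\hat a\in\Gamma$. All points of radius $0$ are identified, and this apex is assigned an arbitrary direction. With $\theta(a,b)=\min\{d_\Gamma(\hat a,\hat b),\pi\}$, set
$$d(a,b)^2=|a|^2+|b|^2-2|a||b|\cos\theta(a,b).$$
By Berestovskii's theorem [5, Theorem II.3.14], this cone is a CAT(0) metric space, because $\Gamma$ has no cycle shorter than $2\pi$. Multiplying all radii by a constant multiplies all distances by that constant. Two rays at angle $\pi$ form a line.

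### 2.2 Properties of the cone

Plane geometry, including the bound $d(a,b)\ge|a|\sin\min\{\theta,\pi/2\}$, gives
$$\big||a|-|b|\big|\le d(a,b)\le\big||a|-|b|\big|+|a|\theta(a,b),\qquad |a|\theta(a,b)\le\pi d(a,b).\tag{2}$$

Two points of the same radius $\rho$ are at distance between $\frac2\pi\rho\theta$ and $\rho\theta$. For vertices of $G\in\mathcal G$ we have $\theta=\frac{2\pi}g\min\{d_G,g/2\}$, and this minimum is at least $d_G/8$ by Fact 1. Hence *$G$ embeds in $X$, at every scale, with distortion at most $4\pi$.*

We now justify Remark 3, which the proofs do not use. In a CAT(0) space, the squared diagonals of a quadrilateral sum to at most its squared sides [16]. Enflo's induction [6] then gives, for every $f:\{\pm1\}^s\to X$,
$$\mathbf E\,d(f(\varepsilon),f(-\varepsilon))^2\le\sum_{i=1}^s\mathbf E\,d(f(\varepsilon),f(\varepsilon^{(i)}))^2,$$
where $\varepsilon^{(i)}$ is $\varepsilon$ with its $i$-th sign reversed. Suppose that $f$ maps every edge of the cube to distance at most $2T$. By Markov's inequality, $d(f(\varepsilon),f(-\varepsilon))\le2\alpha\sqrt s\,T$ with probability at least $1-1/\alpha^2$, for every $\alpha>1$. For $f(\varepsilon)=\sum_i\varepsilon_ix_i$ in a normed space, this is the condition that defines Rademacher dimension $\alpha$.

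## 3 The Hard Distribution

Fix positive integers $D$ and $L$, and put
$$C=4Dm,\qquad t_k=(100C)^{2k},\qquad r_k=100Ct_k\qquad(0\le k\le L).$$
Thus $r_{k-1}=t_k/(100C)$. The window $[t_k/C,Ct_k]$ lies between $r_{k-1}$ and $r_k$, with a factor $100$ to spare on each side. Choose $G\in\mathcal G$ of girth at least $2t_L$, with vertex set $V$.

**The pair $(x,y)$.** Choose $x\in V^n$, a direction $i\in[n]$ and a scale $k\in[L]$, uniformly and independently. Obtain $y$ from $x$ by a $P_{t_k}$-step in coordinate $i$. The distance between $x$ and $y$ is exactly $t_k$.

**Lemma 1.** *For every fixed map $\phi:V^n\to(\ell_1^m\otimes X)\oplus_1L_1$,*
$$\Pr\big[t_k\le d(\phi(x),\phi(y))\le Dt_k\big]\le \frac mn+8mL^{-1/4}.$$

Lemma 1 implies Theorem 1. Indeed, take a weak embedding with distortion $D_0$ and success probability $p$. Restrict it to a copy of $G^n$ in $X^n$ and dilate the target. The event of Lemma 1, with $D=\lceil4\pi D_0\rceil$, then has probability at least $p$ for every pair. Averaging over $\phi$ gives $p\le m/n+8mL^{-1/4}$, and $L$ is arbitrary.

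## 4 Analysis

We begin with a few tools. A *kernel* on $U$ is a function $M(u,u')=\langle\xi_u,\xi_{u'}\rangle$, where the $\xi_u$ are vectors of norm at most $1$ in a Hilbert space. Products of kernels are kernels, by taking tensor products. For every map $h$ into an $L_1$ space and every $r>0$, the function $\exp(-\|h(u)-h(u')\|_1/r)$ is a kernel [15].

Let $\mathbf E_P$ denote the average over a $P$-step, and $\mathbf E_{\rm ind}$ the average over two independent uniform points. Subtracting the mean of $\xi$ shows that
$$|\mathbf E_PM-\mathbf E_{\rm ind}M|\le\lambda(P).\tag{3}$$

**Lemma 2.** *Let $0\le H_0\le\dots\le H_b\le1$ be kernels on $V$, with $b\le L$. Suppose that $H_k-H_{k-1}\ge2/3$ on a set $\mathcal E_k\subseteq V^2$, for each $k\in[b]$. Then $\sum_{k=1}^b\Pr_{P_{t_k}}[\mathcal E_k]\le3$.*

*Proof.* By (3), two thirds of the sum is at most
$$\sum_k\mathbf E_{P_{t_k}}(H_k-H_{k-1})\le\mathbf E_{\rm ind}(H_b-H_0)+2\sum_k\lambda(P_{t_k}).$$
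By (1) this is at most $2$. ∎

The next tool is a local version of the standard proof that trees have Yu's property A [18]. Let $T$ be a metric graph, and fix a shortest path $[a,b]$ for each pair at finite distance. If $0<r\le d_T(a,b)<\infty$, let $\xi_r(a,b)\in L_2(T)$ be $r^{-1/2}$ times the indicator of the initial segment of $[a,b]$ of length $r$. Otherwise put $\xi_r(a,b)=0$.

**Lemma 3.** *The number $\langle\xi_r(a,b),\xi_r(a',b')\rangle$ lies in $[0,1]$, and vanishes if $d_T(a,a')>2r$. It is at least $1-2s/r$ if $s>0$ and the following hold:*

- *$d_T(a,a')\le s$, $d_T(b,b')\le s$ and $d_T(a,b)\ge r+2s$;*
- *the component of $a$ has no cycle of length at most $2d_T(a,b)+4s$.*

*Proof.* The first sentence is immediate. For the second, note that $d_T(a',b')\ge r$. The paths $[a,b]$, $[a,a']$, $[a',b']$, $[b',b]$ have total length at most $2d_T(a,b)+4s$, so their union is a tree. Hence the first path is covered by the other three.

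A point $z\in[a,b]$ with $s<d_T(a,z)\le r-s$ is at distance more than $s$ from both $a$ and $b$. So it lies on $[a',b']$, and it is within distance $r$ of $a'$. The two initial segments therefore share length at least $r-2s$. ∎

### 4.1 No coordinate serves two directions

We say that two points of a metric graph $T$ *fit scale $k$* if their distance is in $[t_k/C,Ct_k]$ and their component has no cycle of length at most $r_k$.

**Lemma 4.** *Let $F:V^2\to T$. Choose $k,l\in[L]$ uniformly and independently. Given these, take a $P_{t_k}$-step $(v,v')$ and an independent $P_{t_l}$-step $(w,w')$. The probability that $F(v,w),F(v',w)$ fit scale $k$ and also $F(v,w),F(v,w')$ fit scale $l$ is at most $5/\sqrt L$.*

The idea is that a long move in one direction supplies a path along which nearby points can be compared. This gives kernels that detect distances in the other direction. By Lemma 2, such kernels can be useful at only a few scales.

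*Proof.* Let $\beta$ be the probability that both pairs fit and $k<l$. We show that $\beta\le2/\sqrt L$. The case $l<k$ is symmetric, and $k=l$ has probability $1/L$, so this suffices.

Condition on $(k,v,v',w')$. Since the walks are symmetric, $l$ is still uniform and $w\sim P_{t_l}(w',\cdot)$. Draw two conditionally independent copies $(l_1,w_1)$ and $(l_2,w_2)$. By Cauchy–Schwarz, the event defining $\beta$ holds for both copies with probability at least $\beta^2$. The case $l_1=l_2$ contributes at most $1/L$.

Now fix instead $(w',l_1,w_1,l_2,w_2)$, with $l_1\ne l_2$. This tuple is independent of $(k,v,v')$. Put $l=\max\{l_1,l_2\}$, and for $0\le\nu,k<l$ define the kernels
$$M_\nu(v,v')=\big\langle\xi_{r_\nu}(F(v,w_1),F(v,w_2)),\ \xi_{r_\nu}(F(v',w_1),F(v',w_2))\big\rangle,\qquad H_k=\prod_{\nu=k}^{l-1}M_\nu .$$
They satisfy $0\le H_0\le\dots\le H_{l-1}\le1$.

Suppose that the event holds for both copies at $(k,v,v')$, so that $1\le k<l$. Write
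$$a=F(v,w_1),\quad b=F(v,w_2),\quad a'=F(v',w_1),\quad b'=F(v',w_2).$$
The point $F(v,w')$ fits scale $l$ with one of $a,b$, and a smaller scale with the other. Thus
$$t_l/(2C)\le d_T(a,b)\le2Ct_l,$$
and their component has no cycle of length at most $r_l$. Also $d_T(a,a')$ and $d_T(b,b')$ lie in $[t_k/C,s]$, where $s=Ct_k$.

Since $t_k/C>2r_{k-1}$, we have $M_{k-1}(v,v')=0$, and so $H_{k-1}(v,v')=0$. For $k\le\nu<l$ we have
$$r_\nu+2s\le102Ct_{l-1}\le d_T(a,b),\qquad 2d_T(a,b)+4s\le8Ct_l\le r_l .$$
Lemma 3 therefore gives
$$H_k(v,v')\ge1-\sum_{\nu=k}^{l-1}\frac{t_k}{50t_\nu}\ge\frac23 .$$
By Lemma 2, the event holds for both copies with conditional probability at most $3/L$. Hence $\beta^2\le4/L$. ∎

**Lemma 5.** *Let $F:V^n\to T$, and draw $(x,y,k)$ from the hard distribution. Then $F(x),F(y)$ fit scale $k$ with probability at most $1/n+3L^{-1/4}$.*

*Proof.* Call this probability $p$. For one uniform $x$, draw a scale and a step independently in each of the $n$ directions. Let $Z$ count the resulting pairs that fit their scales. Applying Lemma 4 to each two directions, with the remaining coordinates fixed, gives
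$$(np)^2=(\mathbf EZ)^2\le\mathbf EZ^2\le np+5n^2/\sqrt L .$$
So $p(p-1/n)\le5/\sqrt L$, which implies the claim. ∎

### 4.2 Proof for Lemma 1

We reduce the cone to a metric graph by rounding radii. Choose $\sigma\in[0,1)$ uniformly and independently of everything else. Let $T$ be the disjoint union of the graphs $\rho\Gamma$ for $\rho\in2^{\sigma+\mathbb Z}$, together with an isolated point for the apex. Round $a\in X$ to the point $\hat a$ in the copy with $\rho\le|a|<2\rho$. Two points of positive radius are rounded to different copies with probability at most $|\log_2(|b|/|a|)|$.

Write $\phi=(F_1,\dots,F_m,f)$, and let $h=(|F_1|,\dots,|F_m|,f)$, which maps into an $L_1$ space. By (2),
$$d(\phi(x),\phi(y))\le\|h(x)-h(y)\|_1+\sum_{j=1}^m|F_j(x)|\,\theta(F_j(x),F_j(y)).$$
Each of these $m+1$ terms is at most $\pi d(\phi(x),\phi(y))$. So on the event of Lemma 1, some term lies in $[2t_k/C,Ct_k]$.

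**The first term.** Fix $i$ and the coordinates of $x$ other than $i$, so that $h$ is a function on $V$. Apply Lemma 2 to $H_k=\exp(-\|h(v)-h(v')\|_1/r_k)$. If the first term is in the stated range, then $H_k-H_{k-1}\ge e^{-1/100}-e^{-100}\ge2/3$. This case therefore has probability at most $3/L$.

**The term of index $j$.** Put $a=F_j(x)$ and $b=F_j(y)$. We split the event that Lemma 1's inequalities hold and this term is in range into three cases.

1. *$|a|\le r_k$.* Since $\theta\le\pi$, we also have $|a|\ge2t_k/(\pi C)>r_{k-1}$. Given $x$, at most one $k$ satisfies both inequalities. The probability is at most $1/L$.
2. *$|a|>r_k$, and $a,b$ are rounded to different copies.* Here $\big||a|-|b|\big|\le Dt_k\le r_k/100$. So the probability over $\sigma$ is at most $r_k/(50|a|)$. Given $x$, these bounds sum to at most $1$ over the $k$ with $r_k<|a|$. The probability is again at most $1/L$.
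3. *$|a|>r_k$, and $a,b$ are rounded to the same copy $\rho\Gamma$.* Then $\theta(a,b)\le Ct_k/r_k<\pi$. The rounded points are thus at distance $\rho\,\theta(a,b)\in[t_k/C,Ct_k]$. Every cycle of this copy has length at least $2\pi\rho>r_k$, so they fit scale $k$. By Lemma 5, applied for each $\sigma$, the probability is at most $1/n+3L^{-1/4}$.

The total is at most
$$\frac3L+m\Big(\frac2L+\frac1n+3L^{-1/4}\Big)\le\frac mn+8mL^{-1/4}.$$
This proves Lemma 1, and with it Theorem 1. ∎

### 4.3 Proof for Theorem 2

The plan is as follows.

1. If most steps move the image only a little, then each target coordinate depends on a single source coordinate, up to an additive error. So at least half of the source coordinates are nearly ignored.
2. The additive error is proportional to the number of coordinates that move. We reduce it by applying the first step to smaller and smaller random sets of coordinates.

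**Lemma 6.** *Let $r,\epsilon>0$, let $P$ be a walk on $U$ with $\lambda(P)\le\epsilon$, and let $h$ map $U$ into an $L_1$ space. Suppose that a $P$-step moves $h$ by more than $r$ with probability at most $\delta$. Then some $z\in h(U)$ satisfies $\Pr_u[\|h(u)-z\|_1>r/\epsilon]\le2\delta+4\epsilon$.*

*Proof.* For $M=\exp(-\epsilon\|h(u)-h(u')\|_1/r)$ we have $\mathbf E_P(1-M)\le\delta+\epsilon$. By (3), $\mathbf E_{\rm ind}(1-M)\le\delta+2\epsilon$. Moreover $1-M>1/2$ whenever the distance exceeds $r/\epsilon$. Take $z=h(u')$ for a suitable $u'$. ∎

Put $\gamma=10^{-8}$. Below, $C_1$ and $C_2$ are absolute constants. To *resample* an argument means to replace it by an independent uniform one.

**Lemma 7.** *Let $P,Q$ be walks on $U,W$ with $\lambda(P),\lambda(Q)\le\gamma$. Let $F:U\times W\to X$ and $r>0$. Suppose that, from a uniform point, a $P$-step in the first argument moves $F$ by more than $r$ with probability at most $\gamma$. Suppose the same for a $Q$-step in the second argument. Then for one of the two arguments, resampling it moves $F$ by at most $C_1r$ with probability at least $0.9$.*

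*Proof.* **Fixing the radius.** Apply Lemma 6 to $|F|$ and $P\otimes Q$. We get $\rho\ge0$ such that $\big||F|-\rho\big|\le2r/\gamma$ outside a set of measure $8\gamma$. Put $d'=\rho\theta$. For the images of two points outside that set, moving both to radius $\rho$ and using (2) gives
$$d\le d'+4r/\gamma,\qquad d'\le\pi(d+4r/\gamma).$$

Let $s=20r/\gamma$ and $S=2000s$. Call a step *long* if it moves $F$ by more than $s$ in $d'$. A step of either kind is long with probability at most $17\gamma$. It suffices to show that one of the two resamplings has $d'\le8S$ with probability at least $0.95$. This is trivial if $\pi\rho\le8S$, so assume $\pi\rho>8S$. Then every value of $d'$ up to $8S$ is the distance between the corresponding directions $\hat F$ in $T=\rho\Gamma$.

**Distances between rows.** Call $w\in W$ *good* if a $P$-step in the row $U\times\{w\}$ is long with probability at most $0.001$. At most a $17000\gamma$ fraction of the rows are not good. For good $w,w'$, let
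$$\psi_{w,w'}(u)=d'(F(u,w),F(u,w')).$$
A $P$-step changes this function by more than $2s$ with probability at most $0.002$. Lemma 6 with $\epsilon=0.001$ gives a number $z(w,w')$ such that
$$\Pr_u\big[|\psi_{w,w'}(u)-z(w,w')|>S\big]\le0.008,\qquad z(w,w)=0.\tag{4}$$

*Link* two good rows $w',w''$ if $\psi_{w',w''}(u)\le s$ for at least half of the $u$. In that case, for every good $w$, some $u$ satisfies this inequality and both relevant estimates in (4). Hence
$$|z(w,w')-z(w,w'')|\le2S+s\le3S.\tag{5}$$

A $Q$-step fails to be a link with probability at most $34000\gamma+34\gamma<0.001$. The indicator that two rows are good and in the same component of the link graph is a kernel. By (3), some component $W_0$ therefore has measure at least $0.99$.

**Case 1: some $w\in W_0$ has $z(w,w')\le3S$ for all $w'\in W_0$.** By (4), $\psi_{w,w'}(u)\le4S$ holds with probability at least $0.98$ over uniform $(u,w')$, counting $w'\notin W_0$ as a failure. So resampling the second argument gives $d'\le8S$ with probability at least $0.96$.

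**Case 2: there is no such $w$.** Fix any $w\in W_0$. Follow links from $w$ until $z(w,\cdot)$ first exceeds $3S$. By (5) we reach a good $w'$ with $3S<z(w,w')\le6S$. Thus $2S\le\psi_{w,w'}(u)\le7S$ for all but a $0.008$ fraction of the $u$. Consider the kernel
$$M(u,u')=\big\langle\xi_S(\hat F(u,w),\hat F(u,w')),\ \xi_S(\hat F(u',w),\hat F(u',w'))\big\rangle .$$

With probability at least $0.99$, a $P$-step starts at such a $u$ and is long in neither row. Cycles of $T$ are longer than $16S$, so Lemma 3 then gives $M\ge0.999$. By (3), $\mathbf E_{\rm ind}M\ge0.98$. But $M\le1$, and $M$ vanishes unless $d'(F(u,w),F(u',w))\le2S$. As this holds for every $w\in W_0$, resampling the first argument gives $d'\le2S$ with probability at least $0.97$. ∎

From now on, $x$ and $x'$ are independent uniform points. Let $x^B$ agree with $x'$ on the set of coordinates $B$ and with $x$ elsewhere. For a map $F=(F_1,\dots,F_m)$, write $d_j(x,y)=d(F_j(x),F_j(y))$.

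**Lemma 8.** *Let $0<\epsilon\le\gamma$ and $r>0$, and let $P$ be a walk on $V$ with $\lambda(P)\le\epsilon$. Let $A$ be a nonempty finite set and $F:V^A\to\ell_1^m\otimes X$. Let $\delta$ be the probability that a $P^{\otimes A}$-step moves $F$ by more than $r$. Then there are $i(1),\dots,i(m)\in A$ such that for every $B\subseteq A$,*
$$\Pr\Big[\sum_{j:\,i(j)\notin B}d_j(x,x^B)>C_2r/\epsilon\Big]\le C_2(\delta+\epsilon).$$

*Proof.* Taking $C_2\ge4/\gamma$, we may assume that $\delta\le\gamma/4$. For a $P^{\otimes A}$-step $(x,y)$, put
$$s_j=\frac4\gamma\Big(\frac rm+\mathbf E\big[d_j(x,y)\,\mathbf 1\{d(F(x),F(y))\le r\}\big]\Big).$$
Then $\sum_js_j\le8r/\gamma$. By Markov's inequality, a step has $d_j>s_j$ with probability at most $\gamma/2$.

**One target coordinate.** Fix $j$, and call $B\subseteq A$ *negligible* if $d_j(x,x^B)\le2C_1s_j$ with probability at least $0.9$. The empty set is negligible.

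A $(P^2)^{\otimes B}$-step on $B$, with the other coordinates unchanged, is the concatenation of two $P^{\otimes A}$-steps: outside $B$, let the second step reverse the first. So it has $d_j>2s_j$ with probability at most $\gamma$. By Lemma 7, either $B$ or $A\setminus B$ is negligible.

We now use a pivot argument, as in proofs of Arrow's theorem. Order $A$, and let $i(j)$ be the last element whose predecessors form a negligible set. Its successors also form a negligible set, because that set is either empty or the complement of a non-negligible set. Thus resampling everything except $i(j)$ gives $d_j\le4C_1s_j$ with probability at least $0.8$.

If $i(j)\notin B$, compare both $x$ and $x^B$ with a third point that agrees with them at $i(j)$ and is independent elsewhere. This gives
$$\Pr[d_j(x,x^B)\le8C_1s_j]\ge0.6.\tag{6}$$

**All target coordinates together.** Fix $B$, and regard $h=(d_j(x,x^B))_{j:\,i(j)\notin B}$ as an $\ell_1$-valued function of $(x,x'_B)\in V^A\times V^B$. A $P$-step in every coordinate induces $P^{\otimes A}$-steps of both $x$ and $x^B$. So it moves $h$ by more than $2r$ with probability at most $2\delta$.

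By Lemma 6 there is a vector $z\geq 0$ for which the event $E=\{\|h-z\|_1\le2r/\epsilon\}$ fails with probability at most $4\delta+4\epsilon<0.1$. For each relevant $j$, the event $E$ and the event in (6) hold together with probability at least $1/2$. Therefore
$$z_j/2\le8C_1s_j+\mathbf E\big[\mathbf 1_E|h_j-z_j|\big].$$
Summing over $j$ gives $\|z\|_1\le128C_1r/\gamma+4r/\epsilon$. On $E$ we thus have $\|h\|_1\le(128C_1+6)r/\epsilon$. ∎

*Proof (of Theorem 2).* By fixing surplus coordinates, assume $n=2m$. Put $c=1/(300C_2)$ and $\epsilon=c/K\le\gamma$. By (1), some $t=O(K)$ has $\lambda(P_t)\le\epsilon$. Let
$$R=C_2Dt/\epsilon=O(K^2D),\qquad n_k=\lceil n^{1-k/K}\rceil\quad(0\le k\le K).$$
Note that $n_k\le2n^{1/K}n_{k+1}$. Choose a chain
$$[n]=A_0\supseteq A_1\supseteq\dots\supseteq A_K,$$
where $A_{k+1}$ is a uniform $n_{k+1}$-element subset of $A_k$. The chain, $\phi$, $x$ and $x'$ are independent.

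For $k<K$, freeze the arguments of $\phi$ outside $A_k$ at their values in $x$. Apply Lemma 8 to the resulting map, with $P=P_t$ and $r=Dtn_k$, and call the resulting indices $i_k(j)$. A step has length at most $tn_k$ in the source. So the second assumption on $\phi$ shows that the quantity $\delta$ of the lemma has expectation at most $\epsilon$.

The set $J=\{i_0(1),\dots,i_0(m)\}$ depends only on $\phi$. Put
$$B_k=A_k\setminus J,\qquad \Delta_k=\sum_jd_j(x,x^{B_k}).$$
Let $E_0$ be the event $\Delta_0\le Rn_0$. Let $E_{k+1}$ be the event that $E_k$ holds and
$$\sum_{j:\,i_k(j)\notin B_{k+1}}d_j(x,x^{B_{k+1}})\le Rn_k,\qquad
\sum_{j:\,i_k(j)\in B_{k+1}}d_j(x^{B_{k+1}},x^{B_k})\le Rn_k.\tag{7}$$

Each of these $2K+1$ inequalities fails with probability at most $2C_2\epsilon$. For $E_0$, this is Lemma 8 with the set $B_0$. For (7), condition on $\phi$, on the chain, and on $x$ outside $A_k$. Then use Lemma 8 with the sets $B_{k+1}$ and $B_k\setminus B_{k+1}$, noting that $(x^{B_{k+1}},x^{B_k})$ is distributed as $(x,x^{B_k\setminus B_{k+1}})$. Hence $\Pr[E_K]\ge1-6C_2c=0.98$.

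On $E_{k+1}$, the triangle inequality gives
$$\Delta_{k+1}\le2Rn_k+\sum_{j:\,i_k(j)\in A_{k+1}}d_j(x,x^{B_k}).$$
Condition on $\phi,x,x'$ and $A_0,\dots,A_k$. This determines $E_k$, $B_k$ and the indices $i_k(j)$. Each of these indices then lies in $A_{k+1}$ with probability $n_{k+1}/n_k$. So the numbers $e_k=\mathbf E[\mathbf 1_{E_k}\Delta_k]/n_k$ satisfy
$$e_0\le R,\qquad e_{k+1}\le e_k+4Rn^{1/K}.$$
Thus $e_K\le5KRn^{1/K}$. Since $n_K=1$, Markov's inequality shows that $\Delta_K\le250KRn^{1/K}$ with probability at least $0.96$.

Finally, write $A_K=\{i\}$. We use three more events.

- With probability at least $1/2$ we have $i\notin J$, and then $\Delta_K=d(\phi(x),\phi(x^{\{i\}}))$.
- With probability at least $2/3$ we have $d(\phi(x),\phi(x^{\{i\}}))\ge d_G(x_i,x_i')$, because this pair is independent of $\phi$.
- With probability at least $0.99$ we have $d_G(x_i,x'_i)\ge\frac12\log_5N$. Indeed, a ball of that radius has at most $1.5\sqrt N$ vertices, and $N\ge34440$ since $q\ge41$.

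The four failure probabilities sum to at most $0.04+1/2+1/3+0.01<1$. Therefore
$$\tfrac12\log_5N\le250KRn^{1/K}=O\big(K^3m^{1/K}D\big).\qquad∎$$
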